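# Privacy Budgets for Online Experiments When the Tracker Also Sees Clicks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can randomize what a visitor is shown, but it cannot randomize what she clicks. We ask for the smallest differential privacy budget the firm can guarantee when a tracker sees both. The firm knows the visitor's segment, must display an arm at every impression, and knows a set containing each experiment's click-through rates. For one experiment repeated $n$ times, we determine the smallest budget up to an additive $O(\log n)$ term. For an arbitrary portfolio of $n$ experiments with bounded click likelihood ratios, we determine it up to $O(\sqrt n)$. Random assignment need not be the most private design, because displays that depend on the segment can offset the evidence in clicks. In an example with three segments, two arms and 78 impressions, random assignment needs a budget of 162 and every strategy that ignores the segment needs at least 27, while a simple segment-dependent rule needs at most 2.35. For a repeated experiment, we also find the long-run trade-off between the budget and clicks.

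## 1. Introduction

Firms show the same customer many experimental banners and recommendations, often on pages that third parties monitor. Ponte and Ferecatu (2026) separate what such a tracker learns about the customer's segment into two channels: the arm that is displayed, and the customer's response to it. Their privacy budgets bound the first channel. In that accounting, uniformly random assignment carries no risk.

Consider Robin, who keeps returning to a shoe retailer that tests a banner for hiking boots against one for dress shoes. The retailer picks the banner by tossing a coin. If hikers click on the boots eight times as often as office workers do, each such click multiplies the tracker's odds that Robin is a hiker by eight. The coin does nothing to limit this.

The retailer does control the next banner, and can choose it in light of Robin's segment and past clicks. Using the segment reveals information, and on average the tracker can only gain from additional information. A privacy budget, however, bounds the largest change in beliefs. This suggests a question: *how far can the channel the firm controls protect the channel it does not?*

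We make three contributions. First, for a repeated experiment, we find the smallest budget per impression, which we call the *privacy floor*. A bookkeeping strategy attains it up to a logarithmic total excess, and an excess of that order is sometimes necessary. With three segments and two arms, ignoring the segment can already raise the floor by an arbitrarily large factor.

Second, for the same setting, we find the best long-run click rate at every budget per impression at or above the floor. It is the value of a linear program. One strategy attains it for all segments, up to square-root terms in both budget and clicks, while learning the click-through rates (CTRs).

Third, we treat a firm-wide portfolio in which the visitor meets each experiment once. Up to a square-root remainder, the smallest budget is the value of an optimization over martingales. The benefit of using the segment is captured by one sign condition on these martingales.

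Section 2 reviews related work. Section 3 introduces the model and the floor, and Section 4 applies them. Section 5 studies the trade-off with clicks, Section 6 treats portfolios, and Section 7 concludes. All proofs are in the appendices.

## 2. Privacy protection with observable responses

### 2.1. The privacy protection literature

Ponte and Ferecatu (2026) apply randomized response to the greedy arm and add budgets across experiments. Their Appendix A factors the tracker's update into a display term and a response term. We minimize the worst case of the product. Jointly private bandits (Shariff and Sheffet 2018) protect a visitor against observers of *other* visitors' displays, so they do not bound this product.

The closest accounting method is that of Pan (2023). He tracks the realized likelihood ratio of adaptive locally private queries and rejects queries that could exceed the budget. Queries there are chosen without knowledge of the secret, which corresponds to our segment-blind strategies.

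Alvim et al. (2018) study a defender who chooses randomly among channels, and Erdemir et al. (2021) study sequential selection of release mechanisms. Brandão et al. (2020) and Fang et al. (2025) find error exponents for testing two hypotheses against an adaptive adversary. We study a worst-case likelihood ratio among several hypotheses, and our separation needs at least three. To our knowledge, the smallest such ratio under secret-dependent choices has not been characterized before.

### 2.2. Repeated games and comparison of experiments

Our segment-blind bounds are applications of approachability (Blackwell 1956; see also Spencer 1977). The bookkeeping strategy is in the spirit of response-based approachability (Bernstein and Shimkin 2015). Splitting beliefs and optimizing over martingales come from Aumann and Maschler (1995) and Laraki (2001). The learning strategy uses optimism under constraints, as in Agrawal and Devanur (2014).

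The sign condition in Section 6 is the one that defines the tropical divergences of Farooq et al. (2023), and their data-processing property underlies our lower bound there. What we add is the matching segment-dependent strategies. Their main ingredient is Lemma 1.

## 3. Quantifying the privacy risk of displays and clicks

### 3.1. Experiments and strategies

A visitor belongs to one of $J\ge2$ segments, and the firm observes which. She meets experiments $t=1,\dots,n$ in a fixed order. In experiment $t$, the firm must display an arm $a_t$ from a finite set $\mathcal A_t$. Given the past, a visitor in segment $s$ clicks ($y_t=1$) with probability $\mu^t_{a_t}(s)$, and otherwise $y_t=0$.

The firm knows a nonempty compact set $\mathcal M_t\subset(0,1)^{\mathcal A_t\times\{1,\dots,J\}}$ that contains the table $\mu^t$. We say that CTRs are *known* if each $\mathcal M_t$ is a single table. Data from other visitors are held fixed and may be used to form $\mathcal M_t$.

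A strategy specifies probabilities $\pi_t(a\mid s,\omega_{t-1})$, where $\omega_{t-1}$ lists the earlier displays and clicks. It is *segment-blind* if these probabilities do not depend on $s$. It is *click-blind* if they do not depend on the visitor's earlier clicks. The constant and dynamic strategies of Ponte and Ferecatu, run across a portfolio, are click-blind.

### 3.2. A privacy budget for both channels

The tracker sees the record $\omega=(a_1,y_1,\dots,a_n,y_n)$. Let $P_s^\mu(\omega)$ be its probability in segment $s$. A strategy *meets budget* $\Gamma$ if

$$P_i^\mu(\omega)\le e^\Gamma P_j^\mu(\omega)\qquad\text{for all } i,\ j,\ \omega \text{ and } \mu\in\mathcal M_1\times\dots\times\mathcal M_n. \tag{1}$$

This is pure local differential privacy for the whole record. Let $\Gamma^*$ be the infimum of the budgets that can be met, and $\Gamma^{\rm b}$ the infimum over segment-blind strategies.

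Define $J\times J$ *evidence matrices* by

$$\ell^t_{ij}(a,1)=\max_{\mu\in\mathcal M_t}\log\frac{\mu_a(i)}{\mu_a(j)},\qquad \ell^t_{ij}(a,0)=\max_{\mu\in\mathcal M_t}\log\frac{1-\mu_a(i)}{1-\mu_a(j)}.$$

Let $L$ be the largest absolute value of their entries, and assume $L>0$. For a matrix $X$, write $\max X$ for its largest entry. For $x\in\mathbb R^J$, let $Dx$ be the matrix with entries $x_i-x_j$.

Under a finite budget, a record is possible either for all segments or for none. For a possible record, put $x_s=\sum_t\log\pi_t(a_t\mid s,\omega_{t-1})$. Then (1) says that every possible record satisfies

$$\max\Big(Dx+\sum_t\ell^t(a_t,y_t)\Big)\le\Gamma. \tag{2}$$

The first term is the display channel, and the second is the click channel.

### 3.3. Using displays to offset clicks

Call $c\in[0,\infty)^J$ a *discount for segment $h$* if $c_h=0$. Adding $-Dc$ to the evidence makes the other segments less likely relative to $h$. The firm would like to apply the discount that best offsets the clicks. It cannot do so for a fixed $h$, because visitors outside $h$ must be shown something too. It can, however, prepare one discount for each segment and let a random label select among them. Put

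$$\kappa_n=\log\big(1+(J-2)n\big).$$

**Lemma 1.** *Suppose that at up to $n$ moments the firm writes down a menu $(c^h)_{h=1}^J$, where $c^h$ is a discount for $h$ determined by the earlier labels, displays and clicks. At each moment it can draw a label $h$, with segment-dependent probabilities, so that the following holds on every possible run. If $x_s$ is the sum of the log probabilities of the drawn labels in segment $s$, and $\bar c$ is the sum of the selected discounts, then*

$$Dx\le-D\bar c+\kappa_n\quad\text{entrywise}.$$

The cost $\kappa_n$ is a total over all draws, and it does not depend on the size of the discounts.

### 3.4. The privacy floor of a repeated experiment

Until Section 6, all $n$ experiments have the same $K$ arms and the same set $\mathcal M$. This covers a returning visitor. For arm weights $\alpha\in[0,\infty)^K$ and click rates $p\in[0,1]^K$, define

$$\Lambda(\alpha,p)=\sum_a\alpha_a\big[p_a\ell(a,1)+(1-p_a)\ell(a,0)\big],\qquad \phi_s(X)=\min_{c\text{ a discount for }s}\max(X-Dc).$$

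The minimum is attained because $(X-Dc)_{sj}=X_{sj}+c_j$. The function $\phi_s$ is convex and continuous. With $\alpha$ ranging over probability vectors, set

$$\rho=\max_{y\in\{0,1\}^K}\ \max_s\ \min_\alpha\ \phi_s(\Lambda(\alpha,y)),\qquad \rho^{\rm b}=\max_{y\in\{0,1\}^K}\ \min_\alpha\ \max\Lambda(\alpha,y). \tag{3}$$

A pattern $y$ describes a visitor who always clicks on certain arms and never on the others. Each inner minimization is a linear program.

**Theorem 1.** *For a repeated experiment and every $n\ge1$,*

$$n\rho\le\Gamma^*\le n\rho+KL+\kappa_n,\qquad n\rho^{\rm b}\le\Gamma^{\rm b}\le n\rho^{\rm b}+KL.$$

*If CTRs are known, then $\phi_s(\Lambda(\alpha,p))=\max_j\Lambda_{sj}(\alpha,p)$.*

With known CTRs, the two floors therefore differ by an exchange of $\max_s$ and $\min_\alpha$. A segment-blind firm needs one mixture of arms that protects all segments. A firm that uses the segment may choose a separate mixture for each.

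The upper bound is attained by a *ledger strategy*. It stores each arm's latest response $y_a$ and a balance $b_a\in[0,1]$, initially zero. At each impression it takes two steps.

1. **Settle.** Skip this step if some balance is zero. Otherwise, for each $h$, take shares $\alpha^h$ and a discount $d^h$ for $h$ with $\max(\Lambda(\alpha^h,y)-Dd^h)\le\rho$. Let $\tau^h$ be the largest number with $\tau^h\alpha^h\le b$. Draw a label $h$ using the menu $(\tau^hd^h)_h$, and replace $b$ by $b-\tau^h\alpha^h$.
2. **Display.** Show the first arm $a$ with $b_a=0$. Record the response as $y_a$, and set $b_a=1$.

The term $\kappa_n$ cannot be replaced by a bound that depends only on $J$, $K$ and $L$.

**Proposition 1.** *For all $J,n\ge3$, there is a known CTR table, depending on $n$, with $K=J$, $L=\log2$ and*

$$\Gamma^*-n\rho\ge\frac{J-2}{J-1}\log n-\log(2J\log n).$$

### 3.5. The floor when clicks are rare

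Assume that CTRs are known. Let $u$ be the largest entry of the no-click matrices $\ell(a,0)$, and put

$$\eta=\max_s\min_\alpha\max_j\sum_a\alpha_a\log\frac{\mu_a(s)}{\mu_a(j)},\qquad \eta^{\rm b}=\min_\alpha\max_{s,j}\sum_a\alpha_a\log\frac{\mu_a(s)}{\mu_a(j)}.$$

The all-click pattern in (3) has value $\eta$ for $\rho$ and $\eta^{\rm b}$ for $\rho^{\rm b}$. Under any other pattern, the firm can display an unclicked arm and pay at most $u$. Hence

$$\eta\le\rho\le\max\{\eta,u\},\qquad \eta^{\rm b}\le\rho^{\rm b}\le\max\{\eta^{\rm b},u\}.$$

Scaling all CTRs toward zero leaves $\eta$ and $\eta^{\rm b}$ unchanged and sends $u$ to zero. The floor therefore vanishes with the CTRs exactly when, for each segment, some mixture of arms gives that segment a geometric-mean CTR no higher than any other's. The segment-blind floor vanishes exactly when one mixture equalizes these means across all segments.

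## 4. An application to two banners

Suppose the shoe retailer has the following known CTRs, with $0<\epsilon\le0.1$. The numbers are illustrative.

| | Hikers (1) | Office workers (2) | Others (3) |
|---|---|---|---|
| Arm 1: boots | $8\epsilon$ | $\epsilon$ | $2\epsilon$ |
| Arm 2: dress shoes | $\epsilon$ | $8\epsilon$ | $2\epsilon$ |

Here $u=\log\frac{1-\epsilon}{1-8\epsilon}<\log8$. Consider the following *switching rule*.

- Start with arm 2 with probability $6/7$, $1/7$ and $1/2$ in segments 1, 2 and 3, respectively. Otherwise start with arm 1.
- After no click, keep the current arm.
- After a click on arm $a$, keep it with probability $0.8\epsilon/\mu_a(s)$, and switch otherwise.

**Proposition 2.** *The following bounds hold for every $n$.*

| Strategy | Required budget | $n=78$, $\epsilon=0.001$ |
|---|---|---|
| Uniformly random assignment | $n\log8$ | $\approx162.2$ |
| Any click-blind strategy | $\ge\frac n2\log8$ | $\ge81.0$ |
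| Any segment-blind strategy | $\ge\frac n2\log2$ | $\ge27.0$ |
| Any strategy | $\ge nu$ | $\ge0.54$ |
| Switching rule | $\le\log6+nu$ | $\le2.35$ |

Thus $\rho=u$, and $\rho^{\rm b}/\rho\to\infty$ as $\epsilon\to0$. Under the switching rule, all displays and clicks together contribute at most $\log6$, which is less than a single click can reveal under random assignment. The remaining risk comes from impressions without a click. For the numbers in the last column, a tracker with a 20% prior on a segment ends below 73%, whatever the visitor does.

The rule obtains this protection mostly by showing segments 1 and 2 the banner they like less. We next ask what it costs to earn clicks as well.

## 5. The trade-off between privacy and clicks

Suppose that the true table $\mu\in\mathcal M$ is the same at every impression, and write $\mu(s)=(\mu_a(s))_a$. For a budget $r$ per impression, define the linear program

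$$V_s(\mu,r)=\max_\alpha\big\{\alpha\cdot\mu(s):\ \phi_s(\Lambda(\alpha,\mu(s)))\le r\big\}.$$

Let $\bar\mu$ be the largest CTR in $\mathcal M$, and put

$$\lambda=\log(2Kn^2),\qquad \Delta=\sqrt{2n\bar\mu\lambda}+\lambda,\qquad B=K\big[K+4+\Delta(1+2\log n)\big].$$

For fixed $K$, the constant $B$ is of order $1+\sqrt{n\bar\mu}$, up to logarithmic factors.

**Theorem 2.** *Consider a repeated experiment, with $n\ge2$ and $r\ge\rho$. The program defining $V_s(\mu,r)$ is feasible, and the following hold.*

*(a) A strategy that meets budget $nr$ earns at most $nV_s(\mu,r)$ expected clicks from segment $s$.*

*(b) There is a strategy that does not use $\mu$, meets budget $nr+4LB+4\log(Jn)$, and earns at least $nV_s(\mu,r)-B-3$ expected clicks for every $s$ and every $\mu\in\mathcal M$.*

By Theorem 1, no strategy meets budget $nr$ when $r<\rho$. The two theorems therefore describe the whole long-run trade-off. Above the floor, $V_s$ is concave in $r$, so the budget has diminishing returns.

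With known CTRs, the constraint in the program becomes

$$\sum_a\alpha_a\,\mathrm{kl}\big(\mu_a(s),\mu_a(j)\big)\le r\quad\text{for all }j,$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Once the floor is covered, the worst-case budget only has to pay for the *average* evidence in clicks. The firm can personalize while responses look typical and revert to the ledger when they do not.

In the application with $\epsilon=0.001$, the floor is about $0.0070$ per impression. A rate of $0.0097$ supports full personalization in the long run. Random assignment spends about $2.08$ per impression.

## 6. The firm-level privacy budget

We now allow arbitrary, distinct experiments, each met once. Let $\mathcal F$ be the set of probability distributions $f$ on ordered pairs of segments, including pairs $(i,i)$. Such an $f$ weights the comparisons a tracker might make. The net weight in favor of segment $s$ is

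$$w_s(f)=\sum_jf_{sj}-\sum_if_{is},\qquad\text{so that}\qquad\langle f,Dx\rangle=w(f)\cdot x.$$

Let $\mathcal F_1\subset\mathcal F$ contain the distributions for which *at most one* segment has positive net weight. The evidence that experiment $t$ cannot avoid under $f$ is

$$H_t(f)=\min_{a\in\mathcal A_t}\ \max_{y\in\{0,1\}}\ \langle f,\ell^t(a,y)\rangle.$$

For $\mathcal G\in\{\mathcal F,\mathcal F_1\}$, define

$$U(\mathcal G)=\sup\ \mathbb E\sum_{t=1}^nH_t(f_t),$$

where the supremum is over finitely supported martingales $(f_1,\dots,f_n)$ with values in $\mathcal G$.

**Theorem 3.** *For every portfolio,*

$$U(\mathcal F_1)\le\Gamma^*\le U(\mathcal F_1)+2L\sqrt{n\log J}+\kappa_n,$$

$$U(\mathcal F)\le\Gamma^{\rm b}\le U(\mathcal F)+2L\sqrt{n\log J}.$$

A segment-blind firm must withstand every weighted comparison. A firm that uses the segment need only withstand comparisons in which a single segment is favored. With two segments, $\mathcal F_1=\mathcal F$, so using the segment saves at most $2L\sqrt{n\log2}$.

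The theorem also gives a simple budgeting rule. Assign experiment $t$ the cost $\max_{f\in\mathcal F_1}H_t(f)$. The sum of these costs is at least $U(\mathcal F_1)$, so the firm can meet that sum plus the remainder in the theorem.

## 7. Discussion

When clicks are observed, the privacy of an experiment depends on its CTRs as well as on its exploration rate. Independence between displays and segments can be far from optimal for the worst-case guarantee. Section 4 shows that the firm may need both the segment and the visitor's past clicks to come near the floor.

Knowledge of CTRs also has a privacy value. Suppose that, in a repeated experiment, uncertainty leaves $\ell_{12}(a,1)+\ell_{21}(a,1)\ge2\delta$ for every arm. Discounts cancel in this sum, so $\rho\ge\delta$. Only a narrower set $\mathcal M$ removes this part of the floor.

### 7.1. Limitations and future research

First, the guarantee covers every record, including very unlikely click sequences. The separations above concern this worst-case notion. They do not say that the tracker learns less on average.

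Second, the firm must display an arm. If some arm has a known CTR common to all segments, the floor is zero, although Theorem 2 still prices the informative arms. When the floor is positive, the budget must grow with $n$. The remainders in Theorems 2 and 3 make those results informative mainly for long horizons and large budgets.

Third, we assume that click probabilities do not depend on earlier exposures, and we protect only the visitor's own record. We do not know whether the square-root remainder in Theorem 3 is necessary for $\Gamma^*$, and we do not give an efficient method for computing $U(\mathcal F_1)$.

## Appendix A. Drawing the labels

We first explain how labels enter the accounting. Suppose each displayed arm is determined by the earlier labels and responses. If the labels were public, (2) would apply with $x$ the log probability vector of the labels. Summing over labels preserves (1), so any budget obtained this way holds for the actual record.

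The click probabilities factor out of that sum. The labels therefore induce a strategy in the sense of Section 3.1 that does not depend on $\mu$.

**Proof of Lemma 1.** Let $G_k=1+k(J-2)$. Let $z^{k,h}$ be the vector with entry $G_k$ at $h$ and 1 elsewhere. Write $z^0=(1,\dots,1)$, and $z^k=z^{k,h_k}$ once the $k$th label $h_k$ has been drawn.

At moment $k$, put $z=z^{k-1}$. We seek $\theta\ge0$ with

$$G_k\theta_s+\sum_{h\ne s}\theta_he^{-c^h_s}=z_s\quad\text{for all }s. \tag{4}$$

Consider the map

$$\theta\longmapsto\Big(\frac{z_s-\sum_{h\ne s}\theta_he^{-c_s^h}}{G_k}\Big)_{s}$$

on the box $\prod_s[0,z_s/G_k]$. On this box, the subtracted sum is nonnegative and at most

$$\frac{\sum_{h\ne s}z_h}{G_k}\le\frac{G_{k-1}+J-2}{G_k}=1\le z_s.$$

The map sends the box into itself, so Brouwer's theorem gives a solution of (4).

Draw label $h$ in segment $s$ with probability

$$q(h\mid s)=\theta_he^{-c_s^h}z_s^{k,h}/z_s.$$

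These probabilities sum to one by (4) and $c_s^s=0$. A label is possible for all segments if $\theta_h>0$, and for none otherwise. For the drawn label,

$$\log q(h_k\mid s)=\log\theta_{h_k}-c_s^{h_k}+\log z^k_s-\log z_s^{k-1}.$$

Summing over the $k\le n$ draws gives $Dx=-D\bar c+D\log z^k$. The entries of the last matrix are at most $\log G_k\le\kappa_n$. ∎

## Appendix B. The privacy floor

### B.1. A lower bound

**Lemma 2.** *Let a strategy for a repeated experiment meet budget $\Gamma$. Fix $s$ and $p\in[0,1]^K$. Run the strategy for segment $s$ on a visitor who clicks arm $a$ with probability $p_a$, and let $\alpha$ be the expected arm shares. Then $\phi_s(\Lambda(\alpha,p))\le\Gamma/n$. If the strategy is segment-blind, then $\max\Lambda(\alpha,p)\le\Gamma/n$.*

**Proof.** All CTRs in $\mathcal M$ lie in $(0,1)$, so every record generated in this way is possible and satisfies (2). Taking expectations entrywise gives

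$$D\,\mathbb E[x]+n\Lambda(\alpha,p)\le\Gamma.$$

Put $c_j=\mathbb E[x_s-x_j]/n$. The numerator is a sum of expected Kullback–Leibler divergences between $\pi_t(\cdot\mid s,\omega_{t-1})$ and $\pi_t(\cdot\mid j,\omega_{t-1})$. Hence $c$ is a discount for $s$, and $D\,\mathbb E[x]=-nDc$. For a segment-blind strategy, $c=0$. ∎

### B.2. Proof of Theorem 1

The lower bounds follow from Lemma 2 with $p\in\{0,1\}^K$.

For the upper bound, run the ledger strategy. After the settlement step some balance is zero, so the display step is well defined. There is at most one draw per impression.

Let $(\tau_k,\alpha^k,d^k)$ be the quantities selected at the $k$th settlement, and let $y^k$ be the stored responses at that time. A stored response is overwritten only when its balance is zero. By induction, at the end,

$$\sum_t\ell(a_t,y_t)=\sum_k\tau_k\Lambda(\alpha^k,y^k)+\Lambda(b,y),\qquad\sum_k\tau_k+\sum_ab_a=n.$$

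The matrices $\Lambda(\alpha,y)-Dc$ have zero diagonal, so $\rho\ge0$. By Lemma 1, the left side of (2) is at most

$$\kappa_n+\sum_k\tau_k\max\big(\Lambda(\alpha^k,y^k)-Dd^k\big)+\max\Lambda(b,y)\le\kappa_n+n\rho+KL.$$

For the segment-blind bound, omit the labels and discounts, and settle with shares satisfying $\max\Lambda(\alpha,y)\le\rho^{\rm b}$. The same identities give $n\rho^{\rm b}+KL$.

Finally, with known CTRs, $\Lambda(\alpha,p)=Dv$ for some vector $v$. Every discount for $s$ satisfies $(Dv-Dc)_{sj}\ge v_s-v_j$. The choice $c_j=\max\{v_j-v_s,0\}$ gives $\max D(v-c)=v_s-\min_jv_j$. This proves the last claim. ∎

### B.3. Proof of Proposition 1

Let $\mu_a(s)=2q$ if $a=s$, and $\mu_a(s)=q$ otherwise. Choose $q\in(0,1/2)$ so that

$$u=\log\frac{1-q}{1-2q}=\frac{\log n}{n}.$$

Since $u<\log2$, we have $L=\log2$.

Fix a pattern $y$ and a segment $s$. If $y_a=1$ for some $a\ne s$, displaying that arm gives $\Lambda_{sj}\le0$ for all $j$. Otherwise, equal shares on the arms $a\ne s$ give $\Lambda_{sj}=u/(J-1)$ for $j\ne s$. Hence $n\rho\le(\log n)/(J-1)$.

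Now let a strategy meet budget $\Gamma$. By summation, partial records also satisfy (1). For a possible partial record, put $F=\sum_{j<J}P_j/P_J$. Under segment $J$, the next display leaves $F$ unchanged in expectation, so some possible arm does not decrease it.

- If that arm is $J$, no click multiplies $F$ by $e^u$.
- If it is $a<J$, a click multiplies $F$ by $1+P_a/\sum_{j<J}P_j\ge1+e^{-\Gamma}/J$.

Since $F$ starts at $J-1$ and cannot exceed $(J-1)e^\Gamma$,

$$\Gamma\ge n\min\{u,\ e^{-\Gamma}/(2J)\}.$$

Thus either $\Gamma\ge\log n$, or $e^\Gamma\ge n/(2J\Gamma)\ge n/(2J\log n)$. In both cases $\Gamma\ge\log n-\log(2J\log n)$. Subtracting the bound on $n\rho$ finishes the proof. ∎

## Appendix C. The two-banner application

**Proof of Proposition 2.** Under random assignment, one impression contributes at most $\log8$. Repeated clicks on arm 1 attain this.

For a click-blind strategy, fix a possible display sequence. Compare the record with clicks exactly on arm 1 to the record with clicks exactly on arm 2. They have the same display term. Their log likelihood ratios for segment 1 against segment 2 differ by $n(\log8+u)$. One of the two therefore has absolute value at least $\frac n2\log8$.

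For a segment-blind strategy, take a possible record with a click at every impression. Each click adds $\log4+\log\frac12=\log2$ to the sum of the log likelihood ratios of 1 against 3 and of 2 against 3. One of these ends at $\frac n2\log2$ or more.

For an arbitrary strategy, the pattern $y=(1,0)$ gives $\Lambda_{12}=\alpha_1\log8+\alpha_2u\ge u$. Theorem 1 then gives the bound $nu$.

For the switching rule, let $z_s$ be the product of the display probabilities and click probabilities so far, omitting the no-click factors. We claim that, just after an arm is chosen,

$$z\propto(12,2,7)\ \text{ if it is arm 2},\qquad z\propto(2,12,7)\ \text{ if it is arm 1}.$$

This holds at the first display, and it is preserved after no click. A click on arm 2 turns $(12,2,7)$ into a multiple of $(12,16,14)$. Then:

- Keeping the arm multiplies the entries by $(0.8,0.1,0.4)$, giving $0.8\,(12,2,7)$.
- Switching multiplies them by $(0.2,0.9,0.6)$, giving $1.2\,(2,12,7)$.

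Arm 1 is symmetric. So ratios of entries of $z$ never exceed 6, including just after a click. The omitted factors contribute at most $nu$. ∎

## Appendix D. The trade-off between privacy and clicks

Apply Lemma 2 to the ledger strategy and let the horizon tend to infinity. This gives

$$\min_\alpha\phi_s(\Lambda(\alpha,p))\le\rho\quad\text{for all } s \text{ and } p\in[0,1]^K, \tag{5}$$

which proves feasibility. Part (a) of Theorem 2 is Lemma 2 with $p=\mu(s)$. We prove part (b).

### D.1. The strategy

Draw a label $h$ that equals the true segment with probability $1-1/n$ and is uniform otherwise. Then enter a learning phase. Let $T_a$ and $C_a$ count the displays of arm $a$ and the clicks on it so far. At impression $t$, proceed as follows.

1. Choose shares $\alpha^t$ and $p^t\in[0,1]^K$ to maximize $\alpha\cdot p$, subject to $\phi_h(\Lambda(\alpha,p))\le r$ and $|C_a-T_ap_a|\le\Delta$ for all $a$. The feasible set is compact, and it is nonempty by (5). Let $c^t$ attain the minimum defining $\phi_h(\Lambda(\alpha^t,p^t))$.
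2. If the true segment is $s$, continue with probability $(1-n^{-2})e^{-c^t_s}$. Otherwise leave the phase.
3. Put $m_a^t=\sum_{v\le t}\alpha_a^v$. Display an arm that maximizes $m_a^t-T_a$.
4. Leave the phase if $\max R_t>3LB$, where $R_t=\sum_{v\le t}[\ell(a_v,y_v)-\Lambda(\alpha^v,p^v)]$.

After leaving, run a new ledger strategy on the remaining impressions.

### D.2. Privacy

Treat $h$ and the decisions in step 2 as labels. The first label contributes at most $\log(Jn)$ to (2). Each continuation contributes $-Dc^t$. An exit in step 2 has probability in $[n^{-2},1]$ for every segment, so it contributes at most $2\log n$.

Suppose the phase contains $k$ impressions. Its continuations and responses contribute

$$\sum_{t\le k}\big[\Lambda(\alpha^t,p^t)-Dc^t\big]+R_k.$$

One impression changes each entry of $R$ by at most $2L$. The displayed matrix therefore has entries at most $kr+3LB+2L$.

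The ledger contributes at most $(n-k)\rho+KL+\kappa_n$. Since $\rho\le r$, $K+2\le B$ and $\kappa_n\le\log(Jn)$, the total is at most $nr+4LB+4\log(Jn)$.

### D.3. Clicks

Fix the true segment $s$, and write $\mu_a=\mu_a(s)$. Generate in advance $n$ independent responses for each arm. By Bernstein's inequality, the first $k$ responses of arm $a$ sum to within $\Delta$ of $k\mu_a$, except with probability $2e^{-\lambda}$. By a union bound, this holds for all $a$ and $k\le n$ with probability at least $1-1/n$.

The event $h\ne s$ has probability at most $1/n$. Given $h=s$, an exit in step 2 has probability at most $1/n$, because $c_s^t=0$. We work on the event, of probability at least $1-3/n$, that none of these failures occurs.

On this event, $p=\mu(s)$ satisfies the confidence constraints in step 1. Hence

$$\alpha^t\cdot p^t\ge V_s(\mu,r),\qquad|p_a^t-\mu_a|\le\min\{1,\,2\Delta/T_a\}, \tag{6}$$

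where $T_a$ is the count before impression $t$.

Just before a display, the differences $m_a^t-T_a$ sum to one, so the selected difference is positive. By induction, after each display all differences exceed $-1$ and sum to zero. They are therefore each at most $K-1$, and their absolute values sum to at most $2K$. In particular, the count before impression $t$ satisfies $T_a\ge m_a^t-K$.

Fix an arm $a$. The impressions with $m_a^t\le K+2$ have total weight $\sum\alpha_a^t\le K+2$. For the others, $m_a^{t-1}>K+1$ and

$$\frac{\alpha_a^t}{m_a^t-K}\le\int_{m_a^{t-1}}^{m_a^t}\frac{dm}{m-K}.$$

These integrals sum to at most $\log n$. By (6),

$$\sum_t\alpha_a^t|p_a^t-\mu_a|\le K+2+2\Delta\log n.$$

After any impression $k$ of the phase, the triangle inequality now gives

$$\sum_a\Big|C_a-\sum_{t\le k}\alpha_a^tp_a^t\Big|\le K\Delta+2K+K(K+2+2\Delta\log n)=B. \tag{7}$$

The corresponding sum for non-clicks is at most $B+2K\le2B$. Thus $\max R_k\le3LB$, and step 4 never ends the phase.

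By (6) and (7), the firm earns at least $nV_s(\mu,r)-B$ clicks on this event. Since $nV_s\le n$, the complementary event lowers the expectation by at most 3. ∎

## Appendix E. The firm-level budget

This appendix proves Theorem 3. Take $\mathcal G=\mathcal F_1$ for general strategies and $\mathcal G=\mathcal F$ for segment-blind strategies.

### E.1. Lower bounds

Fix a strategy that meets budget $\Gamma$ and a finitely supported martingale $(f_t)$ in $\mathcal G$. We build a possible record whose first $t$ entries depend only on $f_1,\dots,f_t$.

At step $t$, write $x^t(a)$ for the vector $(\log\pi_t(a\mid s,\omega_{t-1}))_s$, and put $w=w(f_t)$. We claim that some possible arm has $w\cdot x^t(a)\ge0$.

For a segment-blind strategy, every possible arm gives zero, because the entries of $w$ sum to zero. If $f_t\in\mathcal F_1$, choose $s$ with $w_j\le0$ for all $j\ne s$. Then

$$w\cdot x^t(a)=\sum_{j\ne s}|w_j|\log\frac{\pi_t(a\mid s,\omega_{t-1})}{\pi_t(a\mid j,\omega_{t-1})}.$$

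Its mean under $\pi_t(\cdot\mid s,\omega_{t-1})$ is a nonnegative combination of Kullback–Leibler divergences. This proves the claim.

Choose such an arm $a_t$, and choose $y_t$ to maximize $\langle f_t,\ell^t(a_t,y)\rangle$. The increment $Z_t=Dx^t(a_t)+\ell^t(a_t,y_t)$ satisfies $\langle f_t,Z_t\rangle\ge H_t(f_t)$. By (2) and the martingale property,

$$\Gamma\ge\mathbb E\Big\langle f_n,\sum_tZ_t\Big\rangle=\sum_t\mathbb E\langle f_t,Z_t\rangle\ge\mathbb E\sum_tH_t(f_t).$$

Hence $\Gamma\ge U(\mathcal G)$.

### E.2. A smoothed value function

The set $\mathcal G$ is compact and contains every point mass, so its convex hull is $\mathcal F$. Put $g_n=0$, and define backward on $\mathcal F$

$$g_{t-1}(f)=\max\big\{\mathbb E[H_t(f')+g_t(f')]:\ f'\text{ finitely supported in }\mathcal G,\ \mathbb Ef'=f\big\}.$$

By compactness and Carathéodory's theorem, the maximum is attained, and each $g_t$ is bounded, concave and upper semicontinuous. Concatenating maximizers produces a martingale in $\mathcal G$. Therefore

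$$\max_fg_0(f)\le U(\mathcal G),\qquad g_{t-1}\ge H_t+g_t\ \text{ on }\mathcal G. \tag{8}$$

For $\beta>0$, let

$$\Phi_t(X)=\max_{f\in\mathcal F}\big\{\langle f,X\rangle+g_t(f)+\beta^{-1}\mathrm{Ent}(f)\big\},$$

where $\mathrm{Ent}$ is Shannon entropy. Entropy is 1-strongly concave in the $\ell_1$ norm. Hence the maximizer $f^*$ is unique, and the objective at any $f$ is at most $\Phi_t(X)-\|f-f^*\|_1^2/(2\beta)$. Adding $\langle f,Z\rangle$ and maximizing gives

$$\Phi_t(X+Z)\le\Phi_t(X)+\langle f^*,Z\rangle+\tfrac\beta2\|Z\|_\infty^2. \tag{9}$$

### E.3. Upper bounds

Start with $X_0=0$. Before experiment $t$, for each $h$, let $c^h$ minimize $\Phi_t(X_{t-1}-Dc)$ over discounts for $h$. A minimizer exists: $\Phi_t$ is continuous, and testing the point mass at $(h,j)$ shows that the value tends to infinity with $c_j$. Let $f^h$ be the maximizer defining $\Phi_t(X_{t-1}-Dc^h)$.

By (9), changing $c_j^h$ by $\delta$ changes the minimized function by at most $-\delta w_j(f^h)+O(\delta^2)$. Minimality thus implies $w_j(f^h)\le0$ for $j\ne h$, with equality whenever $c_j^h>0$. Consequently,

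$$f^h\in\mathcal F_1,\qquad\langle f^h,Dc^h\rangle=0. \tag{10}$$

Draw a label $h$ using this menu and Lemma 1. Display an arm that attains $H_t(f^h)$, and set

$$X_t=X_{t-1}-Dc^h+\ell^t(a_t,y_t).$$

Using (9), (10) and (8) in turn,

$$\begin{aligned}
\Phi_t(X_t)&\le\Phi_t(X_{t-1}-Dc^h)+H_t(f^h)+\tfrac\beta2L^2\\
&=\langle f^h,X_{t-1}\rangle+g_t(f^h)+H_t(f^h)+\beta^{-1}\mathrm{Ent}(f^h)+\tfrac\beta2L^2\\
&\le\Phi_{t-1}(X_{t-1})+\tfrac\beta2L^2.
\end{aligned}$$

Testing point masses shows that $\max X_n\le\Phi_n(X_n)$. Entropy on $\mathcal F$ is at most $2\log J$. So on every run,

$$\max X_n\le U(\mathcal G)+\frac{2\log J}{\beta}+\frac{n\beta L^2}{2}.$$

With $\beta=(2/L)\sqrt{(\log J)/n}$, the last two terms sum to $2L\sqrt{n\log J}$. By Lemma 1, the left side of (2) is at most $\max X_n+\kappa_n$. This proves the bound on $\Gamma^*$.

For $\Gamma^{\rm b}$, take $\mathcal G=\mathcal F$, use no labels or discounts, and choose the arm using the maximizer defining $\Phi_t(X_{t-1})$. The same chain of inequalities applies, and the term $\kappa_n$ is absent. ∎

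## References

Agrawal S, Devanur NR (2014) Bandits with concave rewards and convex knapsacks. *Proc. ACM Conf. Economics and Computation*.

Alvim MS, Chatzikokolakis K, Kawamoto Y, Palamidessi C (2018) A game-theoretic approach to information-flow control via protocol composition. arXiv:1803.10042.

Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information* (MIT Press).

Bernstein A, Shimkin N (2015) Response-based approachability with applications to generalized no-regret problems. *J. Machine Learning Res.* 16.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Brandão FGSL, Harrow AW, Lee JR, Peres Y (2020) Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory* 66.

Erdemir E, Dragotti PL, Gündüz D (2021) Active privacy-utility trade-off against a hypothesis testing adversary. *Proc. IEEE ICASSP*.

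Fang K, Fawzi H, Fawzi O (2025) Adversarial quantum channel discrimination. arXiv:2506.03060.

Farooq MU, Fritz T, Haapasalo E, Tomamichel M (2023) Matrix majorization in large samples. arXiv:2301.07353.

Laraki R (2001) The splitting game and applications. *Internat. J. Game Theory* 30.

Pan M (2023) Actual knowledge gain as privacy loss in local privacy accounting. arXiv:2307.08159.

Ponte GR, Ferecatu A (2026) A privacy budgeting framework for online experimentation. arXiv:2608.19944.

Shariff R, Sheffet O (2018) Differentially private contextual linear bandits. *Adv. Neural Inform. Processing Systems* 31.

Spencer J (1977) Balancing games. *J. Combin. Theory Ser. B* 23.
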